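\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\HH}{\mathcal H}
\newcommand{\II}{\mathbb I}
\newcommand{\RR}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Gr}{Gr}

\begin{document}
\title{An optimal deterministic hybrid method for systems of operator inclusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a deterministic method for finding a common zero of $m$ monotone operators $A_i+B_i$. It visits the components cyclically, evaluates only $A_i$ and the resolvent of $B_i$, and occasionally projects onto two halfspaces. The iterates converge strongly to the solution nearest to the starting point, with no Lipschitz condition on $A_i$ and no boundedness condition on $B_i$. If the $A_i$ have modulus of continuity $\omega$ and a solution lies within distance $D$, then $N$ evaluations give a root mean square residual of order $\omega(D\max\{m/N,1/\sqrt N\})$. For every $m\ge2$ and every $\omega$, this is the best dimension-free bound for deterministic methods, up to an absolute constant. In particular, for $N\ge m^2$ the bound does not depend on the number of components, and randomization cannot improve it.

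\bigskip
\noindent{\bf Keywords:} Systems of inclusion problems, Maximal monotone operators, Forward-backward splitting, Cyclic methods, Oracle complexity

\noindent{\bf Mathematics Subject Classification (2020):} 47H05, 47J25, 65K15, 90C60.
\end{abstract}

\section{Introduction}
Our aim is to determine how fast a deterministic method can solve a system of monotone inclusions, and to construct a method that attains this speed. Let $\HH$ be a real Hilbert space and $\II:=\{1,\dots,m\}$. Given point-to-point monotone operators $A_i$ and point-to-set maximal monotone operators $B_i$, we study the problem
\begin{equation}\label{problem}
\text{find } x^*\in\HH \text{ such that } 0\in T_i(x^*):=A_i(x^*)+B_i(x^*)\ \text{ for all } i\in\II .
\end{equation}
Its solution set is denoted by $S_*$.

Problem \eqref{problem} contains convex feasibility problems, common fixed point problems and systems of variational inequalities \cite{konnov,cgrs}. The closest earlier work is that of D\'iaz Mill\'an \cite{dm}, which builds on \cite{bd}. Its main theorem says that, in $\RR^n$, a cyclic method based on separating halfspaces converges to some solution without Lipschitz continuity. Its linesearch evaluates the operators $B_i$ themselves, and it assumes that they have bounded selections on bounded sets. No rate is given, and the later paper \cite{dm2} leaves the complexity analysis for future research.

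More is known for a single inclusion. There, linesearches that avoid Lipschitz continuity are found in \cite{tseng,je,mr}, and for Lipschitz operators anchoring gives the optimal residual $O(1/N)$ after $N$ evaluations \cite{yr,pr}. The complexity of finite sums of Lipschitz operators is studied in \cite{zhou}. These results do not settle \eqref{problem}, because a zero of a sum need not be a common zero: take $A_2=-A_1$ linear and skew.

We strengthen the main theorem of \cite{dm} by means of a new algorithm of the same hybrid type. Accuracy is measured by the residual of Definition \ref{def:res}, which equals $(\frac1m\sum_i\|A_i(x)\|^2)^{1/2}$ for systems of equations.
\begin{enumerate}
\item The bounded selection hypothesis is removed, and $B_i$ is used only through its resolvent. The iterates converge in norm to the nearest solution, also in infinite dimension if the $A_i$ are uniformly continuous on bounded sets. The same hypotheses give an explicit rate in terms of a modulus of continuity, which the algorithm need not know (Theorem \ref{main}).
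\item This rate is optimal, simultaneously in $N$, in $m\ge2$ and in the modulus, with no logarithmic loss (Theorem \ref{minimax}).
\end{enumerate}
For example, suppose that $\|A_i(x)-A_i(y)\|\le L\|x-y\|^\alpha$ with $0<\alpha\le1$, and that a solution lies within distance $D$. Then the deterministic complexity of reaching a residual $\varepsilon<LD^\alpha/64$ is
\[
\Theta(mK+K^2),\qquad K:=D(L/\varepsilon)^{1/\alpha},
\]
with constants depending only on $\alpha$. The usual Fej\'er argument, with all components evaluated at each iterate, gives $O(mK^2)$. To our knowledge, the additive bound is new even for Lipschitz operators and $B_i=0$.

Several ingredients are borrowed. The basic step is Tseng's \cite{tseng}, with a tolerance in the stepsize test as in Nesterov's universal methods \cite{nesterov}. The outer projection is Haugazeau's \cite{haug,ss}. Aggregating cuts until they are deep enough is an idea from level methods \cite{lnn}, and our averaging estimate is related to \cite{ms}. The new ingredient is a linear correction of the cyclic iteration, which forces the points presented to different components to have nearly the same average. It resembles the consensus multipliers of \cite{spingarn}, but it is refreshed after each component, and it enlarges the initial energy by a factor of at most $13/12$ rather than $m$. The sources of the lower bound techniques are given in Section \ref{sec:compl}.

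\section{Preliminaries}
We write $B[x,r]$ for the closed ball, $\Gr(T)$ for the graph of $T$, $P_C$ for the projection onto a nonempty closed convex set $C$, $\delta_{li}$ for the Kronecker symbol, and $t_+:=\max\{t,0\}$.

\begin{proposition}\label{known}
Let $C\subseteq\HH$ be nonempty, closed and convex, and let $B$ be maximal monotone.
\begin{enumerate}
\item $P_C$ is monotone and nonexpansive, and $\la x-P_C(x),u-P_C(x)\ra\le0$ for $x\in\HH$, $u\in C$.
\item For $\beta>0$, $(I+\beta B)^{-1}$ is everywhere defined, single valued and nonexpansive.
\item If $(p_n,q_n)\in\Gr(B)$, $p_n\rightharpoonup p$ and $q_n\to q$, then $(p,q)\in\Gr(B)$.
\item If $A:\HH\to\HH$ is monotone and continuous, then $A+B$ is maximal monotone.
\item A point-to-point maximal monotone operator in $\RR^n$ is continuous on its domain.
\end{enumerate}
\end{proposition}
\begin{proof}
For (i)--(iv) see \cite[Chapters 3, 4, 20, 23 and 25]{bc}. For (v) see \cite[Chapter 12]{rw}.
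\end{proof}

\begin{definition}
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. A map $A$ \emph{has modulus $\omega$ on $Y$} if $\|A(x)-A(y)\|\le\omega(\|x-y\|)$ for all $x,y\in Y$.
\end{definition}

By concavity, $\omega(t)/t$ is nonincreasing. Hence
\begin{equation}\label{conc}
\min\{1,t/\rho\}\,\omega(\rho)\le\omega(t)\le\max\{1,t/\rho\}\,\omega(\rho)\qquad(t\ge0,\ \rho>0).
\end{equation}

\begin{lemma}\label{exists}
A map $A$ that is bounded and uniformly continuous on a set $Y$ has a modulus on $Y$.
\end{lemma}
\begin{proof}
For each $\varepsilon>0$ there is $L_\varepsilon\ge1$ with $\|A(x)-A(y)\|\le\varepsilon+L_\varepsilon\|x-y\|$ on $Y$. Take $\omega(t):=\inf_{\varepsilon>0}(\varepsilon+L_\varepsilon t)$.
\end{proof}

\begin{definition}\label{def:res}
Given a modulus $\omega$, the \emph{residuals} of \eqref{problem} at $x$ are
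\[
r_i(x):=\inf_{(y,g)\in\Gr(T_i)}\big\{\|g\|+\omega(\|x-y\|)\big\},\qquad
\res(x):=\Big(\frac1m\sum_{i\in\II}r_i(x)^2\Big)^{1/2}.
\]
\end{definition}

These quantities make sense even when $x\notin\dom(B_i)$. If $B_i=0$ and $A_i$ has modulus $\omega$ on $\HH$, then $r_i(x)=\|A_i(x)\|$ by the triangle inequality.

\section{The Algorithm}
Throughout, $A_i:\dom(A_i)\subseteq\HH\to\HH$ is monotone, $B_i:\HH\to2^{\HH}$ is maximal monotone, and $X\subseteq\HH$ is closed and convex. Our hypotheses are the following.
\begin{enumerate}[leftmargin=0.5in,label=({\bf A\arabic*})]
\item $X\cup\dom(B_i)\subseteq\dom(A_i)$ for all $i\in\II$.
\item $S:=S_*\cap X\neq\emptyset$.
\item One of the following holds:

(a) $\dim\HH<\infty$ and, for all $i$, $X\subseteq\dom(B_i)$ and $A_i$ is continuous on its domain;

(b) for all $i$, $\dom(A_i)=\HH$ and $A_i$ is uniformly continuous on bounded sets.
\end{enumerate}
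By Proposition \ref{known}(v), the setting of \cite{dm}, even without its bounded selection hypothesis, satisfies (A1), (A2) and (A3)(a).

For $v\in X$ and $\beta>0$ define
\[
J_i(v,\beta):=(I+\beta B_i)^{-1}\big(v-\beta A_i(v)\big),\qquad
G_i(v,\beta):=\frac{v-J_i(v,\beta)}{\beta}+A_i(J_i(v,\beta))-A_i(v).
\]
Then $G_i(v,\beta)\in T_i(J_i(v,\beta))$. The stepsize test with tolerance $\rho>0$ is
\begin{equation}\label{test}
\beta\,\|A_i(J_i(v,\beta))-A_i(v)\|\le\tfrac12\max\{\|v-J_i(v,\beta)\|,\rho\}.
\end{equation}
Put $\kappa:=(m-1)/(2m^2)$ and $i(n):=1+(n\bmod m)$.

\begin{center}
\fbox{\begin{minipage}{0.96\textwidth}
{\bf Algorithm A.} Let $D>0$ and $\hat\beta>0$ be arbitrary.

\smallskip
{\bf Step 0 (Initialization):} Choose $x^0\in X$. Set $\beta:=\hat\beta$, $k:=0$ and the level $j:=0$.

\smallskip
{\bf Step 1 (Parameters):} Set
\[
\rho:=2^{-j}D,\quad \tau:=\min\{2^j,m\},\quad d:=\tau\rho,\quad \theta:=\tau/m,\quad M:=m\tau,
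\]
and $z_0:=x^k$, $\ell_0\equiv0$, $W^0_l:=0$ for $l\in\II$.

\smallskip
{\bf Step 1.1 (Inner Loop):} For $n=0,\dots,M-1$, with $i=i(n)$, compute
\begin{gather}
\tilde v_n:=x^k+\frac{z_n-x^k-W^n_i/m}{1+\kappa},\qquad v_n:=P_X(\tilde v_n),\qquad \nu_n:=(1+\kappa)(\tilde v_n-v_n),\label{v}\\
W^{n+1}_l:=W^n_l+(\delta_{li}-1/m)(v_n-x^k)\qquad(l\in\II).\label{W}
\end{gather}
While \eqref{test} fails at $v=v_n$, replace $\beta$ by $\beta/2$. Then set
\begin{gather}
\beta_n:=\beta,\quad y_n:=J_i(v_n,\beta_n),\quad g_n:=G_i(v_n,\beta_n),\quad z_{n+1}:=v_n-\theta\beta_ng_n,\notag\\
\ell_{n+1}(u):=\ell_n(u)+\theta\beta_n\la g_n,y_n-u\ra+\la\nu_n,v_n-u\ra.\label{ell}
\end{gather}
If $\dist(x^k,H_{n+1})>d$, put $H:=H_{n+1}$ and go to Step 2. If this happens for no $n\le M-1$, go to Step 3.

\smallskip
{\bf Step 2 (Projection Step):} Set $x^{k+1}:=P_{H\cap Q_k}(x^0)$, increase $k$ by one, and go to Step 1.

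\smallskip
{\bf Step 3 (Averaging Step):} Output $\bar x^j:=\frac1M\sum_{n=0}^{M-1}v_n$. Set $x^{k+1}:=x^k$, increase $k$ and $j$ by one, and go to Step 1.
\end{minipage}}
\end{center}
Here
\[
H_n:=\{u\in\HH:\ell_n(u)\ge0\},\qquad Q_k:=\{u\in\HH:\la u-x^k,x^0-x^k\ra\le0\}.
\]
The stepsize $\beta$ is never reset. An inner step costs one projection onto $X$, one resolvent and two evaluations of $A_i$. A halving costs one more resolvent and one more evaluation. The remaining work is $O(1)$ vector operations per step. Indeed, $\ell_n$ is affine, Step 2 has a closed form \cite{haug,ss}, and \eqref{W} only requires storing the sum of the vectors $v_n-x^k$ for each component, together with the total of these sums.

\section{Convergence Analysis}
We assume (A1)--(A3) and put
\[
R:=\dist(x^0,S),\qquad V:=X\cap B[x^0,R+4D].
\]
The values of $\rho,\tau,d$ at level $j$ are written $\rho_j,\tau_j,d_j$. Note that $d\le D$, $\theta\le1$ and $\theta M\rho^2=d^2$. Until well-definedness is proved, statements refer to the steps that have been carried out.

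\begin{lemma}\label{cuts}
The sets $H_n$ and $Q_k$ contain $S$. The sequence $\|x^k-x^0\|$ is nondecreasing and bounded by $R$. If $k_j$ is the number of projection steps made at level $j$, then $\sum_jk_jd_j^2\le R^2$.
\end{lemma}
\begin{proof}
For $u\in S$, both terms added in \eqref{ell} are nonnegative, by the monotonicity of $T_i$ and Proposition \ref{known}(i). So $S\subseteq H_n$. We have $Q_0=\HH$. If $S\subseteq Q_k$, then the projection in Step 2 exists and Proposition \ref{known}(i) gives $S\subseteq Q_{k+1}$, while Step 3 leaves $Q_k$ unchanged. For $u\in Q_k$,
\begin{equation}\label{pyth}
\|x^k-x^0\|^2+\|u-x^k\|^2\le\|u-x^0\|^2.
\end{equation}
Taking $u\in S$ gives $\|x^k-x^0\|\le R$. Taking $u=x^{k+1}$ shows that a projection step increases $\|x^k-x^0\|^2$ by at least $d^2$.
\end{proof}

\begin{lemma}\label{modulus}
There is a modulus $\omega$ such that
\begin{equation}\label{M}
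\|A_i(J_i(v,\beta))-A_i(v)\|\le\omega(\|J_i(v,\beta)-v\|)\qquad(i\in\II,\ v\in V,\ 0<\beta\le\hat\beta).
\end{equation}
\end{lemma}
\begin{proof}
A finite sum of moduli is a modulus. By Lemma \ref{exists}, it suffices to show that $A_i$ is bounded and uniformly continuous on $Y_i:=V\cup\{J_i(v,\beta):v\in V,\ 0<\beta\le\hat\beta\}$. By Proposition \ref{known}(ii),
\begin{equation}\label{nonexp}
\|J_i(v,\beta)-p\|\le\|v-\beta A_i(v)-p-\beta q\|\qquad\text{for }(p,q)\in\Gr(B_i).
\end{equation}
In case (b), $A_i$ is bounded on balls, being uniformly continuous on them. So $Y_i$ is bounded by \eqref{nonexp}, and the claim follows.

In case (a), $V$ is compact. Let $(v_t,\beta_t)\in V\times(0,\hat\beta]$ converge to $(v,\beta)$. If $\beta>0$, take $p=J_i(v,\beta)$ and $q=(v-p)/\beta-A_i(v)$. If $\beta=0$, take $p=v$ and any $q\in B_i(v)$. In both cases \eqref{nonexp} gives $J_i(v_t,\beta_t)\to p\in Y_i$. Thus $Y_i$ is a compact subset of $\dom(A_i)$, which proves the claim.
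\end{proof}

For the rest of this section, $\omega$ is any modulus satisfying \eqref{M}, and residuals refer to it.

\begin{lemma}\label{step}
Let $v\in X$, $\beta,\rho>0$, $y=J_i(v,\beta)$, $g=G_i(v,\beta)$ and $\sigma=\max\{\|v-y\|,\rho\}$. The test \eqref{test} holds if $\|A_i(y)-A_i(v)\|\le\omega(\|y-v\|)$ and $\beta\le\rho/(2\omega(\rho))$. Whenever it holds:
\begin{enumerate}
\item $\beta\|g\|\le\frac32\sigma$ and $\beta\la g,v-y\ra\ge\frac12\sigma^2-\rho^2$;
\item $r_i(v)\le\sigma\big(\frac3{2\beta}+\frac{\omega(\rho)}\rho\big)$;
\item for all $u\in\HH$ and $\theta\in(0,1]$,
\[
\|v-\theta\beta g-u\|^2+2\theta\beta\la g,y-u\ra+\tfrac34\theta\sigma^2\le\|v-u\|^2+\theta\rho^2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{conc}, $\omega(\|v-y\|)\le\sigma\omega(\rho)/\rho$, which gives the first assertion. The test says that $\|\beta g-(v-y)\|\le\sigma/2$. Since $\sigma^2-\rho^2\le\|v-y\|^2\le\sigma^2$, we get (i), and then (ii). Finally, as $\theta^2\le\theta$,
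\begin{align*}
\|v-\theta\beta g-u\|^2-\|v-u\|^2+2\theta\beta\la g,y-u\ra
&=\theta^2\|\beta g\|^2-2\theta\la\beta g,v-y\ra\\
&\le\theta\big(\|\beta g-(v-y)\|^2-\|v-y\|^2\big)\le\theta\big(\rho^2-\tfrac34\sigma^2\big).\qedhere
\end{align*}
\end{proof}

The energy of an inner loop is measured against a reference that rotates with the cycle. Define $c^n\in\RR^m$ by
\[
c^0_l:=\frac{2l-m-1}{2m},\qquad c^{n+1}_l:=c^n_l+\delta_{l,i(n)}-\frac1m .
\]
We have $c^0_l-1/m=c^0_{l-1}$ for $l\ge2$, and $c^0_1+1-1/m=c^0_m$. By induction, the entries of $c^n$, read cyclically from position $i(n)$, are $c^0_1,\dots,c^0_m$. Therefore
\begin{equation}\label{saw}
c^n_{i(n)}=-\frac{m-1}{2m},\qquad\sum_lc^n_l=0,\qquad\frac1m\sum_l(c^n_l)^2=\frac{m^2-1}{12m^2}\le\frac1{12}.
\end{equation}
For the inner loop started at $x^k$, put $\sigma_n:=\max\{\|v_n-y_n\|,\rho\}$ and
\[
E_n(u):=\|z_n-u\|^2+\frac1m\sum_{l\in\II}\|W^n_l-c^n_l(u-x^k)\|^2 .
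\]
By \eqref{saw}, $E_0(u)\le\frac{13}{12}\|u-x^k\|^2$, and $\sqrt{E_n}$ is Lipschitz with constant $\sqrt{13/12}<1.05$.

\begin{proposition}\label{energy}
For every inner step and every $u\in\HH$,
\begin{equation}\label{E1}
E_{n+1}(u)+2\big(\ell_{n+1}(u)-\ell_n(u)\big)+\tfrac34\theta\sigma_n^2\le E_n(u)+\theta\rho^2 .
\end{equation}
If $0\le n\le M$ and $\dist(x^k,H_n)\le d$, then, with $u_n:=P_{H_n}(x^k)$,
\begin{equation}\label{E2}
E_n(u_n)+\tfrac34\theta\sum_{t<n}\sigma_t^2\le\tfrac{25}{12}d^2\qquad\text{and}\qquad\sqrt{E_n(x^k)}\le\tfrac52d .
\end{equation}
\end{proposition}
\begin{proof}
Translate the origin to $x^k$. Let $i=i(n)$, $w_n:=W^n_i/m+\kappa v_n$ and $U^n_l:=W^n_l-c^n_lu$. Then $\sum_lU^n_l=0$ and $U^{n+1}_l=U^n_l+(\delta_{li}-1/m)(v_n-u)$. Using the first identity in \eqref{saw},
\begin{align*}
\sum_l\|U^{n+1}_l\|^2-\sum_l\|U^n_l\|^2&=2\la U^n_i,v_n-u\ra+\frac{m-1}m\|v_n-u\|^2\\
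&=2\Big\la W^n_i+\frac{m-1}{2m}v_n,\,v_n-u\Big\ra=2m\la w_n,v_n-u\ra .
\end{align*}
By \eqref{v}, $z_n-v_n=w_n+\nu_n$. Hence $\|v_n-u\|^2\le\|z_n-u\|^2-2\la w_n+\nu_n,v_n-u\ra$. The terms in $w_n$ cancel, and we obtain
\[
\|v_n-u\|^2+\frac1m\sum_l\|U^{n+1}_l\|^2+2\la\nu_n,v_n-u\ra\le E_n(u).
\]
Adding Lemma \ref{step}(iii) gives \eqref{E1}.

Now sum \eqref{E1} over the first $n$ steps with $u=u_n$. Since $\ell_n(u_n)\ge0$, $\|u_n\|\le d$ and $n\theta\rho^2\le d^2$, this gives the first bound in \eqref{E2}. The second follows from $\sqrt{25/12}+\sqrt{13/12}<5/2$.
\end{proof}

\begin{proposition}\label{welldef}
The algorithm is well defined, all the points $v_n$ lie in $V$, and every level is completed. Up to the end of level $j$,
\[
\beta\ge\gamma_j:=\min\Big\{\hat\beta,\frac{\rho_j}{4\omega(\rho_j)}\Big\},
\]
and the total number of halvings is at most $j+\log_2(\hat\beta/\gamma_0)$.
\end{proposition}
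\begin{proof}
When inner step $n$ begins, we have $\dist(x^k,H_n)\le d$ (note that $H_0=\HH$). By \eqref{E2},
\[
\|\tilde v_n-x^k\|\le\|z_n-x^k\|+\|W^n_{i(n)}\|/m\le\sqrt{2E_n(x^k)}\le4D.
\]
Since $x^0\in X$, Lemma \ref{cuts} gives $\|v_n-x^0\|\le\|\tilde v_n-x^0\|\le R+4D$, so $v_n\in V$. By \eqref{M} and Lemma \ref{step}, a stepsize is halved at a level $l\le j$ only if it exceeds $\rho_l/(2\omega(\rho_l))\ge\rho_j/(2\omega(\rho_j))$. So the halving stops and $\beta\ge\gamma_j$. The count follows from $\gamma_j\ge2^{-j}\gamma_0$. Finally, each $k_j$ is finite by Lemma \ref{cuts}, so every level ends with Step 3.
\end{proof}

The next result is the central estimate. It says that an inner loop which finds no deep cut produces one point that nearly solves the whole system. Put
\[
C:=20+30\max\Big\{4,\frac{D}{\hat\beta\,\omega(D)}\Big\}.
\]

\begin{proposition}\label{average}
If $\bar x^j$ is produced by the inner loop started at $x^k$, then $\|\bar x^j-x^k\|\le4d_j$ and $\res(\bar x^j)\le C\omega(\rho_j)$.
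\end{proposition}
\begin{proof}
Translate the origin to $x^k$, and write $\bar x=\bar x^j$, $\gamma=\gamma_j$. In this loop, \eqref{E2} holds for all $n=0,\dots,M$. By Lemma \ref{step}(i), $\theta\le1$ and the Cauchy--Schwarz inequality,
\[
\|v_n\|\le\|u_{n+1}\|+\|z_{n+1}-u_{n+1}\|+\tfrac32\theta\sigma_n
\le d+2\Big(E_{n+1}(u_{n+1})+\tfrac34\theta\sigma_n^2\Big)^{1/2}\le4d .
\]
Thus $\|\bar x\|\le4d$, and $E_n(\bar x)\le(2.5+4\cdot1.05)^2d^2\le45d^2$ for all $n$.

For each $i\in\II$, let $\bar v_i$, $\bar y_i$, $\bar g_i$, $\bar\sigma_i$ and $\eta_i$ be the averages of $v_n$, $y_n$, $g_n$, $\sigma_n$ and $\gamma\la g_n,y_n-\bar x\ra$ over the $\tau$ indices $n$ with $i(n)=i$. We bound these averages first.

Since $\bar x\in X$, we have $\la\nu_n,v_n-\bar x\ra\ge0$, and \eqref{E1} gives
\[
2\theta\beta_n\la g_n,y_n-\bar x\ra\le E_n(\bar x)-E_{n+1}(\bar x)+\theta\rho^2 .
\]
Multiply by $\gamma/\beta_n$, which is nondecreasing in $n$ and at most $1$, and sum by parts. This yields
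\[
2\theta\gamma\sum_{n<M}\la g_n,y_n-\bar x\ra\le\max_nE_n(\bar x)+d^2\le46\,\theta M\rho^2 .
\]
Next, \eqref{W} gives $W^M_i=\tau(\bar v_i-\bar x)$, and $\frac1m\sum_i\|W^M_i\|^2\le E_M(0)$. Together with \eqref{E2} for $n=M$, these facts show that
\begin{equation}\label{three}
\frac1m\sum_i\eta_i\le23\rho^2,\qquad
\frac1m\sum_i\|\bar v_i-\bar x\|^2\le\Big(\frac{5\rho}2\Big)^2,\qquad
\frac1m\sum_i\bar\sigma_i^2\le\frac1M\sum_{n<M}\sigma_n^2\le\Big(\frac{5\rho}3\Big)^2 .
\end{equation}

Now let $p_i:=J_i(\bar x,\gamma)$, $a_i:=G_i(\bar x,\gamma)$ and $s_i:=\max\{\|\bar x-p_i\|,\rho\}$. As $\bar x\in V$, the test \eqref{test} holds at $(\bar x,\gamma)$ for every $i$. Monotonicity gives $\la g_n-a_i,y_n-p_i\ra\ge0$ when $i(n)=i$. Averaging over these $n$,
\[
\gamma\la a_i,\bar x-p_i\ra\le\eta_i+\gamma\la\bar g_i,\bar x-p_i\ra-\gamma\la a_i,\bar y_i-\bar x\ra .
\]
By Lemma \ref{step}(i), the left side is at least $\frac12s_i^2-\rho^2$, while $\gamma\|a_i\|\le\frac32s_i$ and $\gamma\|\bar g_i\|\le\frac32\bar\sigma_i$. Also $\|\bar y_i-\bar x\|\le\bar\sigma_i+\|\bar v_i-\bar x\|$. Therefore
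\[
\tfrac12s_i^2-\rho^2\le\eta_i+s_i\big(3\bar\sigma_i+\tfrac32\|\bar v_i-\bar x\|\big).
\]
Put $s:=(\frac1m\sum_is_i^2)^{1/2}$. Averaging over $i$ and using \eqref{three} and the Cauchy--Schwarz inequality, we get $\frac12s^2\le24\rho^2+\frac{35}4\rho s$. Hence $s\le20\rho$. By Lemma \ref{step}(ii),
\[
\res(\bar x)\le20\omega(\rho)+30\rho/\gamma=20\omega(\rho)+30\max\{4\omega(\rho),\rho/\hat\beta\}.
\]
The result follows, because $\rho\le D\omega(\rho)/\omega(D)$.
\end{proof}

\begin{proposition}\label{count}
Let $\Gamma:=2+R^2/D^2$ and $N_j:=\max\{m2^j,4^j\}$. The point $\bar x^j$ is produced after at most $\Gamma N_j$ inner steps in total.
\end{proposition}
\begin{proof}
Level $l$ takes at most $(1+k_l)m\tau_l$ inner steps, and $m\tau_l=N_ld_l^2/D^2$. By Lemma \ref{cuts},
\[
\sum_{l\le j}(1+k_l)m\tau_l\le m\sum_{l\le j}2^l+\frac{N_j}{D^2}\sum_{l\le j}k_ld_l^2\le\Gamma N_j.\qedhere
\]
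\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)}, and let $D,\hat\beta>0$ be arbitrary.
\begin{enumerate}
\item The sequences $(x^k)$ and $(\bar x^j)$ converge strongly to the unique point of $S_*\cap X$ nearest to $x^0$.
\item For $N\ge\Gamma m$, let $\hat x_N$ be the last output available after $N$ inner steps. For every modulus $\omega$ satisfying \eqref{M}, and at least one exists,
\[
\res(\hat x_N)\le C\,\omega\bigg(2D\max\bigg\{\frac{\Gamma m}N,\sqrt{\frac\Gamma N}\bigg\}\bigg).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The sequence $(\bar x^j)\subseteq V$ has a weak cluster point $x^*\in X$. Fix $i$. By Proposition \ref{average}, $r_i(\bar x^j)\to0$. So there are $(p^j,a^j)\in\Gr(T_i)$ with $a^j\to0$ and $p^j-\bar x^j\to0$. In case (b), Proposition \ref{known}(iii) and (iv) give $0\in T_i(x^*)$. In case (a), along a subsequence, $p^j\to x^*$ and $B_i(p^j)\ni a^j-A_i(p^j)\to-A_i(x^*)$, so again $0\in T_i(x^*)$. Thus $x^*\in S$.

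Since $d_j\le m\rho_j\to0$, Proposition \ref{average} shows that $x^*$ is also a weak cluster point of $(x^k)$. By Lemma \ref{cuts},
\[
R\le\|x^*-x^0\|\le\lim_k\|x^k-x^0\|\le R .
\]
For any $u\in S$ with $\|u-x^0\|=R$, inequality \eqref{pyth} now gives $x^k\to u$. Hence $x^*$ is the only such point, $x^k\to x^*$, and $\bar x^j\to x^*$.

(ii) Since $N_0=m$, Proposition \ref{count} shows that $\hat x_N=\bar x^j$ for some $j$ with $N<\Gamma N_{j+1}$. This inequality means that $2^{-(j+1)}<\max\{\Gamma m/N,\sqrt{\Gamma/N}\}$. Now apply Proposition \ref{average}.
\end{proof}

\section{Complexity Analysis}\label{sec:compl}
We now show that the rate in Theorem \ref{main} is optimal. Let $\HH=X=\ell_2$ and $x^0=0$, and fix $m\ge2$, $D>0$ and a modulus $\omega$. Let $\mathcal P$ be the class of problems \eqref{problem} in which each $A_i$ has modulus $\omega$ on $\HH$ and $S_*\cap B[0,D]\ne\emptyset$.

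A \emph{call} returns either $A_i(u)$ or $(I+\beta B_i)^{-1}(u)$, for any chosen $i$, $u$ and $\beta>0$. A \emph{deterministic method} makes $N$ calls and returns a point, each choice being an arbitrary function of the previous answers. In a \emph{randomized method}, the choices are measurable functions of these answers and a random seed. Let $\mathcal E_{\rm det}(N)$ be the infimum, over deterministic methods, of the worst residual of the returned point on $\mathcal P$. Define $\mathcal E_{\rm ran}(N)$ in the same way for randomized methods, using the expected residual.

Our hard problems have $B_i=0$. Thus resolvent calls give no information, and $r_i(x)=\|A_i(x)\|$. To treat an arbitrary modulus, we need hard operators that are bounded as well as Lipschitz. The next map combines the first-maximal-coordinate oracle of Nemirovski and Yudin \cite{ny} with the shift structure used for fixed point problems in \cite{pr}. For $\xi\in\RR^t$ define
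\[
\mu:=\big(\max_l\xi_l-1\big)_+,\qquad\Lambda_0:=0,\qquad\Lambda_l:=\big(\max_{s\le l}\xi_s-\mu\big)_+,\qquad\lambda_l(\xi):=\Lambda_l-\Lambda_{l-1}.
\]

\begin{lemma}\label{record}
We have $\lambda_l(\xi)\ge0$ and $\sum_l\lambda_l(\xi)=\min\{1,(\max_l\xi_l)_+\}$. Moreover, with $h:=\lambda(\xi)-\lambda(\xi')$,
\[
\la\xi-\xi',h\ra\ge\frac12\sum_lh_l^2+\frac12\Big(\sum_lh_l\Big)^2 .
\]
\end{lemma}
\begin{proof}
The first two claims follow from the definition. Write $\Lambda=(\Lambda_1,\dots,\Lambda_t)$, and let $\Lambda'$ be the corresponding vector for $\xi'$. We have $\xi_l-\Lambda_l\le\mu$, with equality if $\lambda_l(\xi)>0$. Also $\sum_l\lambda_l(\xi)=1$ if $\mu>0$. Hence $\la\xi-\Lambda,\lambda(\xi)\ra=\mu\ge\la\xi-\Lambda,\lambda(\xi')\ra$. Adding the same inequality with $\xi$ and $\xi'$ exchanged gives
\[
\la\xi-\xi',h\ra\ge\la\Lambda-\Lambda',h\ra=\sum_lh_l\sum_{s\le l}h_s,
\]
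which is the stated bound.
\end{proof}

\begin{proposition}\label{lb1}
For $N\ge1$, both $\mathcal E_{\rm det}(N)$ and $\mathcal E_{\rm ran}(N)$ are at least $\omega(D/\sqrt N)/30$.
\end{proposition}
\begin{proof}
Let $n:=N+1$, $\rho:=D/(2\sqrt n)$ and $b_l:=2-(l-1)/n$. For orthonormal vectors $f_0,\dots,f_n$, to be chosen, and $1\le l,t\le n$, put
\begin{gather*}
\xi_l(x):=b_l+\la x,f_0-f_l\ra,\qquad\Psi(x):=P_{[-1,0]}(\la x,f_0\ra)f_0,\\
F^t(x):=\sum_{l=1}^t\lambda_l\big(\xi_1(x),\dots,\xi_t(x)\big)(f_0-f_l).
\end{gather*}
Lemma \ref{record} gives $\la F^n(x)-F^n(x'),x-x'\ra\ge\frac12\|F^n(x)-F^n(x')\|^2$. So $F^n$ is monotone and $2$-Lipschitz. Its range lies in the convex hull of $0$ and the vectors $f_0-f_l$, and hence has diameter at most $2$. The map $\Psi$ also has these three properties. Define
\[
A_i(x):=\tfrac12\omega(\rho)F^n(x/\rho)\ \text{ for odd }i,\qquad A_i(x):=\tfrac12\omega(\rho)\Psi(x/\rho)\ \text{ for even }i.
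\]
By \eqref{conc}, these operators have modulus $\omega$. They all vanish at $\rho\sum_{l=1}^nb_lf_l$, whose norm is at most $D$. So the problem belongs to $\mathcal P$.

We use two facts. First, if $|\la x,f_l\ra|\le1/(2n)$ for all $l\ge t$, then $\xi_l(x)\le\xi_t(x)$ for $l>t$, and therefore $F^n(x)=F^t(x)$. Second, if $|\la x,f_n\ra|\le1/(2n)$ and $a:=\la x,f_0\ra$, then $\xi_n(x)\ge1+a$. Looking at the components along $f_0$, we get
\begin{equation}\label{big}
\|F^n(x)\|+\|\Psi(x)\|\ge\min\{1,(1+a)_+\}+\min\{1,(-a)_+\}=1 .
\end{equation}

Fix a method, and simulate it by answering its $t$-th call with $F^t$ in place of $F^n$. Let $u_1,\dots,u_N$ be the points of the calls and $u_n$ the returned point. Then $u_1,\dots,u_t$ depend only on the seed, if there is one, and on $f_0,\dots,f_{t-1}$. The coordinates of a random vector of $\ell_2$ tend to zero surely, hence in probability. We can therefore choose $f_0,f_1,\dots,f_n$ successively, as distinct nonrandom vectors of the canonical basis, so that
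\[
\mathbb P\Big(\max_{s\le t}|\la u_s/\rho,f_t\ra|>\frac1{2n}\Big)\le\frac1{2n}\qquad(1\le t\le n).
\]
With probability at least $1/2$, none of these events occurs. In that case the first fact shows that all simulated answers are correct, so the true run also returns $u_n$. Each parity class contains at least $m/3$ indices, so \eqref{big} gives $\res(u_n)^2\ge\omega(\rho)^2/24$. The expected residual is thus at least $\omega(\rho)/10$. Since $\rho\ge D/(3\sqrt N)$, the result follows from \eqref{conc}.
\end{proof}

For the term $m/N$ we adapt the resisting oracle that Woodworth and Srebro \cite{ws} used for finite sums.

\begin{proposition}\label{lb2}
If $N\ge m\ge4$, then $\mathcal E_{\rm det}(N)\ge\omega(Dm/N)/64$.
\end{proposition}
\begin{proof}
Let $q:=\lfloor m/4\rfloor\ge m/7$, $n:=\lceil N/q\rceil\le8N/m$, $a:=D/\sqrt n$ and $\rho:=D/n$. We shall choose orthonormal vectors $f_1,\dots,f_n$ and sets $I_l\subseteq\II$, where all elements of $I_l$ have the parity of $l$. Put
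\[
h_1:=f_1,\quad\phi_1(x):=\la x,h_1\ra-a,\qquad h_l:=f_l-f_{l-1},\quad\phi_l(x):=\la x,h_l\ra\quad(l\ge2),
\]
and
\begin{equation}\label{hard2}
A_i(x):=\frac{\omega(\rho)}{2\rho}\,P_{B[0,\rho]}\bigg(\sum_{l:\,i\in I_l}\frac{\phi_l(x)}{\|h_l\|^2}h_l\bigg).
\end{equation}
The point $x^*:=a\sum_lf_l$ is a common zero of norm $D$. The vectors $h_l$ in the sum are mutually orthogonal, so the sum equals $\Pi_i(x-x^*)$, where $\Pi_i$ is the orthogonal projector onto their span. Since $P_{B[0,\rho]}$ is monotone and preserves this span, $A_i$ is monotone. By \eqref{conc} it has modulus $\omega$.

Fix a deterministic method, and split its calls into $n$ consecutive phases of at most $q$ calls. In phase $t$, answer by \eqref{hard2} with the sum restricted to $l<t$. After that phase, let $I_t$ consist of the indices with the parity of $t$ that were not called during it. Then $|I_t|\ge\lfloor m/2\rfloor-q\ge q$. Choose a unit vector $f_t$ orthogonal to $f_1,\dots,f_{t-1}$, to all points called so far and, if $t=n$, to the returned point $\hat x$. The answers agree with the final operators: for a call $(i,u)$ in phase $t$, we have $i\notin I_t$ and $\phi_l(u)=0$ for $l>t$.

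Since $\sum_l\phi_l(\hat x)=-a$, we have $\Sigma:=\sum_l\phi_l(\hat x)^2\ge a^2/n=\rho^2$. Let $\Sigma_i:=\sum_{l:\,i\in I_l}\phi_l(\hat x)^2$. Then $\Sigma_i\le\Sigma$, $\sum_i\Sigma_i\ge q\Sigma$, and
\[
\|A_i(\hat x)\|^2\ge\frac{\omega(\rho)^2}{4\rho^2}\min\Big\{\rho^2,\frac{\Sigma_i}2\Big\}\ge\frac{\omega(\rho)^2}8\cdot\frac{\Sigma_i}{\Sigma}.
\]
Hence $\res(\hat x)^2\ge\omega(\rho)^2/56$. As $\rho\ge Dm/(8N)$, the result follows from \eqref{conc}.
\end{proof}

\begin{theorem}\label{minimax}
Let $N\ge m\ge2$ and $\Delta:=D\max\{m/N,1/\sqrt N\}$. For every modulus $\omega$,
\[
\frac1{64}\,\omega(\Delta)\le\mathcal E_{\rm det}(N)\le2800\,\omega(\Delta),
\]
and the upper bound is attained by Algorithm A with $\hat\beta=D/(4\omega(D))$. For comparison,
\[
\frac1{30}\,\omega\Big(\frac D{\sqrt N}\Big)\le\mathcal E_{\rm ran}(N)\le16\,\omega\Big(\frac D{\sqrt N}\Big).
\]
Thus, for $N\ge m^2$, Algorithm A is optimal up to an absolute constant among randomized methods as well.
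\end{theorem}
\begin{proof}
The lower bounds follow from Propositions \ref{lb1} and \ref{lb2}. For $m\le3$ the first of these suffices, because then $\Delta\le2D/\sqrt N$.

For Algorithm A with the stated $\hat\beta$, we have $\Gamma\le3$, $C=140$ and $\gamma_0=\hat\beta$. By Propositions \ref{welldef} and \ref{count}, producing $\bar x^j$ takes at most $9N_j+2j\le10N_j$ calls. If $N\ge10m$, return $\bar x^j$ for the largest $j$ with $10N_j\le N$. Then $N<10N_{j+1}$ gives $\rho_j\le20\Delta$, so $\res(\bar x^j)\le2800\,\omega(\Delta)$ by Proposition \ref{average}. If $N<10m$, return $x^0$, for which $\res(x^0)\le\omega(D)\le10\,\omega(\Delta)$.

The randomized upper bound is a standard sampling argument. For $N=2$, return $x^0$. Otherwise let $n:=\lfloor N/3\rfloor\ge N/5$, $\rho:=D/\sqrt n$ and $\beta:=\rho/(2\omega(\rho))$. Start at $v_0=0$ and set $v_{t+1}:=v_t-\beta G_{i_t}(v_t,\beta)$, with independent uniform indices $i_t$. Let $\sigma_t$ be as in Lemma \ref{step}. Part (iii) of that lemma, with $\theta=1$ and $u\in S_*\cap B[0,D]$, gives $\frac34\sum_{t<n}\sigma_t^2\le2n\rho^2$. Part (ii) gives $r_{i_t}(v_t)\le4\sigma_t\omega(\rho)/\rho$. As $i_t$ is independent of $v_t$,
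\[
\frac1n\sum_{t<n}\mathbb E\big[\res(v_t)^2\big]\le\frac{128}3\,\omega(\rho)^2 .
\]
Returning $v_t$ for a uniformly random $t<n$ gives expected residual at most $7\omega(\rho)\le16\,\omega(D/\sqrt N)$.
\end{proof}

\section{Conclusions}
A cyclic forward-backward method with a linear correction solves \eqref{problem} under weaker hypotheses than those of \cite{dm}, and converges strongly to the nearest solution. It also attains the best possible deterministic rate for every modulus of continuity. This settles the dimension-free complexity, in the root mean square residual, of the problem studied in \cite{dm,dm2}. Since $\res\le\max_ir_i\le\sqrt m\,\res$, the order in $N$ is also optimal for the largest residual. We have not determined the sharp dependence on $m$ for that measure, and we have not tried to optimize the constants.

\begin{thebibliography}{99}
\bibitem{bc} H.H. Bauschke, P.L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
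\bibitem{bd} J.Y. Bello Cruz, R. D\'iaz Mill\'an, A variant of forward-backward splitting method for the sum of two monotone operators with a new search strategy, \emph{Optimization} 64 (2015).
\bibitem{cgrs} Y. Censor, A. Gibali, S. Reich, S. Sabach, Common solutions to variational inequalities, \emph{Set-Valued Var. Anal.} 20 (2012).
\bibitem{dm} R. D\'iaz Mill\'an, A hybrid method for solving systems of operator inclusion problems, arXiv:1604.01866.
\bibitem{dm2} R. D\'iaz Mill\'an, Two algorithms for solving systems of inclusion problems, arXiv:1609.08973.
\bibitem{haug} Y. Haugazeau, \emph{Sur les in\'equations variationnelles et la minimisation de fonctionnelles convexes}, Th\`ese, Universit\'e de Paris, 1968.
\bibitem{je} P.R. Johnstone, J. Eckstein, Projective splitting with forward steps only requires continuity, arXiv:1809.07180.
\bibitem{konnov} I.V. Konnov, On systems of variational inequalities, \emph{Russian Math.} 41 (1997).
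\bibitem{lnn} C. Lemar\'echal, A. Nemirovskii, Yu. Nesterov, New variants of bundle methods, \emph{Math. Program.} 69 (1995).
\bibitem{ms} R.D.C. Monteiro, B.F. Svaiter, On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean, \emph{SIAM J. Optim.} 20 (2010).
\bibitem{mr} F. Mu\~noz Garc\'ia, F. Rold\'an, Forward-reflected-backward algorithm with linesearch, arXiv:2607.20113.
\bibitem{ny} A.S. Nemirovski, D.B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{nesterov} Yu. Nesterov, Universal gradient methods for convex optimization problems, \emph{Math. Program.} 152 (2015).
\bibitem{pr} J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, \emph{Proc. ICML}, 2022.
\bibitem{rw} R.T. Rockafellar, R.J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{ss} M.V. Solodov, B.F. Svaiter, Forcing strong convergence of proximal point iterations in a Hilbert space, \emph{Math. Program.} 87 (2000).
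\bibitem{spingarn} J.E. Spingarn, Partial inverse of a monotone operator, \emph{Appl. Math. Optim.} 10 (1983).
\bibitem{tseng} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, \emph{SIAM J. Control Optim.} 38 (2000).
\bibitem{ws} B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, \emph{Proc. NIPS}, 2016.
\bibitem{yr} T. Yoon, E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, \emph{Proc. ICML}, 2021.
\bibitem{zhou} Q. Zhou, Optimal oracle complexity for finite-sum monotone inclusions, arXiv:2610.05038.
\end{thebibliography}
\end{document}
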